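# The Limits of Robust Meta-learning for Mixed Linear Regression with Small Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning uses many small past tasks to learn a new task from few examples. We ask how much of this benefit survives when an adversary corrupts an $\alpha$ fraction of the past tasks. We work in the model of Kong, Somani, Kakade and Oh, where each task is one of $k$ linear regressions. Their guarantees rest on recovering every component, which is impossible once $\alpha\gg1/k$. We determine the minimax prediction error at every corruption level. With unlimited past tasks of size $t$ and a new task of size $\tau$, in high dimension it equals
$$\alpha+\inf_{m\in\mathbb N}\Big\{\frac{k^{1/m}}{\tau}+\frac{(\alpha\sqrt k)^{1/m}}{t}\Big\}$$
up to logarithmic factors. The critical corruption level for prediction from small batches is therefore $k^{-1/2}$. Below it, the number of new examples needed falls in steps $k,k^{1/2},k^{1/3},\dots$. The lower bound hides the regression vectors in a coset of a dual BCH code. The matching estimator, which is not efficient, learns the polynomial equations that the regression vectors satisfy.

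## 1 Introduction

Large collections of small tasks usually come from many sources, and some of those sources are unreliable. The collection is useful to the extent that it reduces the number of examples needed on the next task.

Kong, Somani, Kakade and Oh [1] study this question when every task is one of $k$ linear regressions in $\mathbb R^d$. They estimate a subspace from light tasks, cluster heavier tasks inside it, and recover all $k$ regression vectors. A new task can then be learned from $O(\log k)$ examples instead of $\Omega(d)$. They need separated components and some tasks of size $\Omega(\log k)$, and the corruption they allow in the light tasks can be as small as $k^{-4}$. They also observe that no method recovers the parameters when $\alpha\gg1/k$, since the adversary can delete a component.

That obstruction says little about prediction, because a deleted component affects only a $1/k$ fraction of new tasks. It leaves open how far the prediction guarantee can be improved. We answer this up to logarithmic factors. Let $\mathcal R^*$ be the minimax excess prediction error when the number of past tasks is unlimited.

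**Corollary 1.1** (of Theorems 1 and 2). *Under Assumption 1, let*
$$F=\alpha+\inf_{m\in\mathbb N}\Big\{\frac{k^{1/m}}{\tau}+\frac{(\alpha\sqrt k)^{1/m}}{t}\Big\}.$$
*Then $F/\sqrt{\log k}\lesssim\mathcal R^*\lesssim F\log^2(k/\alpha)$.*

First, consider when the few-shot guarantee of [1] remains possible. Let $\tau^*(\epsilon)$ be the least $\tau$ with $\mathcal R^*\le\epsilon$.

**Corollary 1.2** (the threshold). *Fix a sufficiently small $\epsilon>0$, and let $k\to\infty$ with $d\ge k$ and $t=o(\log k)$. Then*
$$\tau^*(\epsilon)=O(\log k)\quad\text{if and only if}\quad\alpha\le k^{-1/2-\Omega(1)}.$$
*If $t=O(1)$ and $\alpha\ge k^{-1/2}$, then $\mathcal R^*=\Omega(1)$ for every $\tau\le d$.*

So one example per task is enough even if the adversary can delete $k^{0.49}$ equally weighted components. If it can delete $\sqrt k$ of them, it can instead make the whole collection useless.

Next, consider the transition between these two regimes.

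**Corollary 1.3** (the steps). *Fix $m\in\mathbb N$, and let constants depend on $m$. Suppose that $k\ge C$, $\alpha\le c\epsilon$, $d\ge\max\{k,Ck^{1/m}/\epsilon\}$, and*
$$(Ct\epsilon)^{m+1}\le\alpha\sqrt k\le\Big(\frac{c\,t\epsilon}{\log^2(k/\alpha)}\Big)^m.$$
*Then $\tau^*(\epsilon)=\Theta(k^{1/m}/\epsilon)$.*

Task sizes $k^{\Theta(1/m)}$ appear in [1] as the requirement of a sum-of-squares algorithm, with $m$ chosen by the analyst. Here $k^{1/m}$ is an information-theoretic requirement on the new task, and the corruption level determines $m$.

### 1.1 Problem formulation and notations

We use the model of [1], normalized so that labels have variance at most one. A *prior* $\pi$ is a distribution on at most $k$ atoms $(w,s)\in\mathbb R^d\times\mathbb R_+$ with $\|w\|^2+s^2\le1$. We assume no separation and no minimum weight.

A task draws $(\beta,s)\sim\pi$ and then independent examples $x\sim N(0,I_d)$, $y\sim N(\langle\beta,x\rangle,s^2)$. We write $P_\pi$ for the law of a task of size $t$.

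An adversary who knows $\pi$ inspects $n$ independent tasks of size $t$ and replaces at most $\alpha n$ of them. The learner receives the result, together with an independent clean task of size $\tau$ from $\pi$. It outputs an estimate $\hat\beta$ of that task's regression vector $\beta$. Its excess squared prediction error is $\|\hat\beta-\beta\|^2$, so we define
$$\mathcal R^*=\inf_n\ \inf_{\hat\beta}\ \sup_{\pi,\ \text{adversary}}\mathbb E\|\hat\beta-\beta\|^2 .$$

**Notations.** Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between uses, and $\lesssim$ hides such a constant. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\mathbb B$ for the closed unit ball. The symmetric Hermite tensors $H_r$ are defined by
$$\sum_{r\ge0}\langle H_r(g),\theta^{\otimes r}\rangle/r!=\exp(\langle g,\theta\rangle-\|\theta\|^2/2).$$
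For $g\sim N(0,I)$, any tensor $A$ and any $p\ge2$, Gaussian hypercontractivity [18] gives
$$\|\langle A,H_r(g)\rangle\|_p\le(p-1)^{r/2}\sqrt{r!}\,\|A\|.\tag{1}$$

### 1.2 Construction, algorithm and intuitions

**Hiding the prior.** A task of size $t$ reveals the $j$-th moment of a prior of radius $a$ with strength about $(ta^2)^{j/2}$. A coset of a dual BCH code has about $k$ points in a cube of dimension about $k^{1/m}$, and it shares its first $2m+1$ moments with the whole cube. Its higher moments differ from those of the cube by only about $k^{-1/2}$, as they would for $k$ random points.

These two effects multiply. A corruption level of about $(ta^2)^{m+1}/\sqrt k$ erases the identity of the coset, and the new task must then be learned in dimension $k^{1/m}$.

**Learning the equations.** In that example, a prior that fits the data may have all of its atoms in the wrong places. Nevertheless, the degree-$m$ polynomials that vanish on its atoms must nearly vanish on the true ones. Algorithm 1 uses only this information. The case $m=1$ corresponds to subspace estimation.

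> **Algorithm 1** (with parameter $m\in\mathbb N$)
>
> *Meta-learning*
> 1. *Robust fitting:* Add independent $N(0,1)$ noise to every label, and fit a $k$-atom prior $\hat\pi$ by minimum distance.
> 2. *Variety estimation:* Form a score $h(w)$ that measures how badly $w$ violates the degree-$m$ equations of the atoms of $\hat\pi$.
> 3. *Net construction:* Build a finite set $\mathcal N\subset\mathbb B$ that is fine where $h$ is small and coarse where $h$ is large.
>
> *Prediction*
>
> 4. Run least squares over $\mathcal N$ on the new task.

## 2 Main results

The lower bounds concern the high-dimensional regime.

**Assumption 1.** We have $k\ge64$, $d\ge\max\{k,\tau\}$ and $0<\alpha\le1/2$.

### 2.1 Meta-learning and prediction

**Theorem 1** (lower bound). *Under Assumption 1, let $\gamma=\min\{1,\alpha\sqrt k\}$. Then*
$$\mathcal R^*\gtrsim\alpha+\frac\gamma t+\min\Big\{1,\frac{\log k}\tau\Big\}.\tag{2}$$
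*Moreover, for every integer $1\le m\le\log k$,*
$$\mathcal R^*\gtrsim\min\Big\{\frac{k^{1/m}}\tau,\ \frac{\sqrt m\,\gamma^{1/(m+1)}}{t+m}\Big\},\tag{3}$$
$$\mathcal R^*\gtrsim\min\Big\{\frac{mk^{1/(2m)}}\tau,\ \frac{m\,\gamma^{1/(m+1)}}{t+m}\Big\}.\tag{4}$$

**Theorem 2** (upper bound). *Let $m\in\mathbb N$, $0<\alpha\le1/2$ and $\ell=2+\log(k/\alpha)/m$. If $n\ge C\alpha^{-2}dk\log(tk/\alpha)$, then Algorithm 1 satisfies*
$$\mathbb E\|\hat\beta-\beta\|^2\lesssim\alpha+\frac{mk^{1/m}}\tau+\frac{\ell^2m\,(\alpha\sqrt k)^{1/m}}{t+m}.$$

We prove the corollaries in §A, Theorem 1 in §B, and Theorem 2 in §C.

**Remark 2.1** (dependency in $t$). The condition $t=o(\log k)$ in Corollary 1.2 is sharp. If $t\ge C_\epsilon\log k$, then Theorem 2 with $m=\lceil\log k\rceil$ gives $\tau^*(\epsilon)=O(\log k)$ at the constant corruption level $\alpha=c\epsilon$.

### 2.2 Hiding a prior in a code

Fix $D\le d$ and $0<a\le1/2$. To each $z\in\mathbb F_2^D$, associate the atom
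$$w_z=\frac a{\sqrt D}\big((-1)^{z_1},\dots,(-1)^{z_D},0,\dots,0\big),\qquad s^2=1-a^2.$$
For $S\subseteq\mathbb F_2^D$, let $P_S$ be the law of a task of size $t$ when $z$ is uniform on $S$. For a linear code $G\subseteq\mathbb F_2^D$ whose dual has $A_r$ words of weight $r$, put
$$\Phi(G)=\sum_{r\ge1}\frac{A_r\,r!}{(2D)^r}.$$

**Proposition 2.2.** *Let $m\ge0$, and suppose that every nonzero word of $G^\perp$ has weight at least $2m+2$. If $\lambda:=9a^2\big(1+\frac t{m+1}\big)\le\frac12$, then for every $z_0$,*
$$D_{\rm TV}\big(P_{z_0+G},\,P_{\mathbb F_2^D}\big)\le\sqrt{\Phi(G)}\;\lambda^{m+1}.$$

**Remark 2.3** (the hard priors are regular). The priors behind (3) have equal weights, each at least $1/k$. By the Carlitz–Uchiyama bound [12], distinct words of the BCH cosets in §B differ in at least $D/2-(m-1)\sqrt D$ places. Their atoms are therefore $a$-separated once $D\ge16m^2$, while the error they force is $a^2/4$.

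### 2.3 Efficient algorithms

Theorem 2 uses a number of tasks linear in $d$, but its estimator takes exponential time. The next result is evidence that efficient algorithms with that many tasks stop at $\alpha\approx1/k$.

A *statistical query (SQ) learner* accesses a task distribution $(1-\alpha)P_\pi+\alpha B$, where the adversary chooses $B$. It adaptively asks for expectations of $[-1,1]$-valued functions of a task, and each answer is accurate to within $\xi$. It may then use the new task without restriction.

**Theorem 3.** *Under Assumption 1, an SQ learner that makes $q\ge2$ queries with tolerance $\xi\ge Ckt(k+\log q)/d$ has worst-case error $\gtrsim\min\{1,\alpha k\}/t$.*

The proof is in §D. This tolerance corresponds to $d^2/\mathrm{poly}(k,t,\log q)$ tasks. For example, take $t=1$ and $\alpha=k^{-3/4}$. Then $\tilde O(dk^{5/2})$ tasks and $\tau=O(\log k)$ give any constant accuracy, while such an SQ learner has error $\Omega(1)$ for all $\tau\le d$.

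## 3 Details of the algorithm and the analyses

In this section and in §C, $P_\pi$ denotes the task law after noise is added. All atoms then have $w\in\mathbb B$ and $s^2\in[1,2]$.

### 3.1 Robust fitting

**Lemma 3.1.** *If $n\ge C\alpha^{-2}dk\log(tk/\alpha)$, there is an estimator $\hat\pi$ with at most $k$ such atoms for which $D_{\rm TV}(P_{\hat\pi},P_\pi)\le7\alpha$ with probability at least $1-\alpha$.*

### 3.2 Variety estimation

Let $\hat w_1,\dots,\hat w_k$ be the regression vectors of $\hat\pi$. Set $R=C_0\ell\sqrt{m/(t+m)}$ for a large constant $C_0$. One task locates its regression vector to within about $R$, so we take equations locally at this scale. Define
$$\phi_j(w)=(R,\,w-\hat w_j)^{\otimes m},\qquad V_j=\mathrm{span}\{\phi_j(\hat w_1),\dots,\phi_j(\hat w_k)\},$$
$$h_j(w)=\mathrm{dist}(\phi_j(w),V_j)^{1/m},\qquad h(w)=\min\big(\{1\}\cup\{h_j(w):\|w-\hat w_j\|\le R\}\big).$$

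**Lemma 3.2** (the true prior nearly satisfies the equations). *If $D_{\rm TV}(P_{\hat\pi},P_\pi)\le7\alpha$, then*
$$\mathbb E_{\beta\sim\pi}\,h(\beta)^2\le9\alpha+CR^2(\alpha\sqrt k)^{1/m}.$$

The factor $\sqrt k$ arises as the Frobenius norm of a rank-$k$ projector.

### 3.3 Net construction and prediction

**Lemma 3.3.** *There are an absolute constant $K$ and a number $1\le\kappa\le Cmk^{1/m}$ with the following property. For every $\delta>0$, one can construct from $\hat\pi$ a finite $\delta$-separated set $\mathcal N\subset\mathbb B$ such that:*

1. *$\mathrm{dist}(w,\mathcal N)\le\delta+Kh(w)$ for all $w\in\mathbb B$;*
2. *for each integer $i\ge0$, every ball of radius $2^i\delta$ contains at most $e^{\kappa(i+2)}$ points of $\mathcal N$.*

It matters that $K$ does not depend on $k$, since losing a power of $k$ here would move the threshold.

**Lemma 3.4.** *Let $\delta^2=C\kappa/\tau$ with $C$ large enough. For every $\beta\in\mathbb B$, least squares over $\mathcal N$ on $\tau$ fresh examples satisfies $\mathbb E\|\hat\beta-\beta\|^2\lesssim\delta^2+h(\beta)^2$.*

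## 4 Related work

**Meta-learning from batches.** The model is from [2], and the adversary is from [1], which is the closest earlier work. Jain et al. [3] remove the separation and Gaussian assumptions, using some batches of size about $\sqrt k$. List-decodable regression from batches [4, 5] tolerates heavy corruption, but for components of weight $1/k$ it needs batches of size at least polylogarithmic in $k$. To our knowledge, neither the $k^{-1/2}$ threshold nor the steps in Corollary 1.3 were known.

**Mixed linear regression.** Without corruption, the joint density can now be learned in polynomial time from single examples [7, 8]. Diakonikolas and Kane [6] introduced the idea of using moments of order $2m$ to find degree-$m$ polynomials that nearly vanish on the components. For sufficiently small approximation error, they cover the resulting set at scale $\delta$ with $\exp(O(m^2k^{1/m}\log(2mk/\delta)))$ balls. Steps 2 and 3 follow their idea, and we prove the form of the covering bound that we need. The single-example case of the estimator in Lemma C.2 appears in [7].

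**Robust estimation.** Outlier tasks have also been studied when the tasks share similar representations or parameters [9, 10]. Lower bounds through total variation [14], minimum-distance estimation [15] and local entropy arguments [16] are standard. Theorem 3 adapts the moment-matching method of [17].

**Codes.** Dual BCH codes are the classical small sample spaces with limited independence [11, 12]. Bazzi [13] used dual distance to show that cosets of small codes resemble the cube. Approximating a channel output with a random codebook goes back to Wyner [19].

## 5 Conclusion

For prediction from small batches, the relevant measure of corruption is $\alpha\sqrt k$. Each further factor of about $t\epsilon$ by which it falls makes equations of one higher degree learnable, and BCH cosets show that no method does better.

**Closing the logarithmic gap.** For fixed $m$, Corollary 1.3 gives the height of each step up to a constant, but its endpoints only up to logarithmic factors.

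**Efficient algorithms.** We do not know whether the rate of Theorem 2 can be reached in polynomial time when $d^2$ or more tasks are available.

# Appendix

## A Proof of Corollaries 1.1, 1.2 and 1.3

*Proof of Corollary 1.1.* Put $f_m=k^{1/m}/\tau$, $g_m=(\alpha\sqrt k)^{1/m}/t$ and $M=\lfloor\log k\rfloor$. For $m>M$ we have $f_m\gtrsim f_M$ and $g_m\gtrsim g_M$, so restricting to $m\le M$ changes $F$ by at most a constant factor. For such $m$, both $m$ and $\ell^2m$ are $O(\log^2(k/\alpha))$. Theorem 2 now gives the upper bound.

For the lower bound, note that $f_M\lesssim1/\tau$ and $g_M\lesssim1/t$. If $\alpha\sqrt k\ge1$, then (2) suffices. Otherwise, consider the least $j\le M$ with $g_j\ge f_j$.

- If there is none, then $F\le\alpha+2f_M$, and (2) suffices.
- If $j=1$, then $F\le\alpha+2\gamma/t$, and (2) suffices.
- If $j=m+1\ge2$, then $F\le\alpha+2\min\{f_m,g_{m+1}\}$. Apply (2) and (3), using $\sqrt m/(t+m)\ge1/(2t\sqrt m)$. ∎

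*Proof of Corollary 1.2.* Take $m=\lceil\theta\log k\rceil$ for a fixed $\theta\in(0,1/2)$, so that $m\le2\theta\log k$ for large $k$.

Suppose that $\alpha\le k^{-1/2-\eta}$ with $0<\eta\le1/2$. Since $\mathcal R^*$ is monotone in $\alpha$, we may assume equality. The last term in Theorem 2 is at most $(2+2/\theta)^2e^{-\eta/(2\theta)}$, which tends to zero with $\theta$. For fixed $\theta$, the middle term is $O(\log k)/\tau$. Hence $\tau^*(\epsilon)=O(\log k)$.

If there is no such $\eta$, then $\gamma\ge k^{-o(1)}$ along a subsequence. Along it, the second entry in (4) tends to one. So $\mathcal R^*\le\epsilon$ forces either $\tau>d\ge k$ or $\tau\gtrsim\theta e^{1/(4\theta)}\log k$. As $\theta$ is arbitrary, $\tau^*(\epsilon)/\log k$ is unbounded. The last claim follows from (2). ∎

*Proof of Corollary 1.3.* By Theorem 2, the right inequality gives $\mathcal R^*\le\epsilon$ at $\tau=O(k^{1/m}/\epsilon)$. The two inequalities together force $t\epsilon<1$, and hence $\gamma=\alpha\sqrt k$. The left inequality then makes the second entry of (3) a large multiple of $\epsilon$. So $\mathcal R^*\le\epsilon$ requires $\tau\gtrsim k^{1/m}/\epsilon$. ∎

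## B Proof of the lower bound in Theorem 1

### B.1 Proof of Proposition 2.2

Let $Q$ be the law of a task in which all covariates and labels are independent standard Gaussians. Let $\psi_j$ be the orthonormal Hermite polynomials. By Mehler's formula, one example from an atom with $\|w\|=a$ and $s^2=1-a^2$ has likelihood ratio
$$\sum_{j\ge0}a^j\psi_j(y)\,\psi_j(\langle w,x\rangle/a).$$
The likelihood ratios $L_w$ of whole tasks therefore satisfy
$$\mathbb E_Q[L_wL_{w'}]=(1-\langle w,w'\rangle)^{-t}.$$

Write $\mu(z)=D^{-1}\sum_i(-1)^{z_i}$, so that $\langle w_z,w_{z'}\rangle=a^2\mu(z+z')$. Bounding the $L^1(Q)$ distance by the $L^2(Q)$ distance and expanding gives
$$4D_{\rm TV}^2\le\sum_{j\ge0}\binom{t+j-1}ja^{2j}\,\Delta_j,\qquad \Delta_j=\mathbb E_{z\in G}\,\mu(z)^j-\mathbb E_{z\in\mathbb F_2^D}\,\mu(z)^j.$$

By orthogonality of characters, $\Delta_j$ is the probability that a sum of $j$ independent uniform standard basis vectors lies in $G^\perp\setminus\{0\}$. In particular, $\Delta_j=0$ for $j<2m+2$.

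The sum equals a given word of weight $r$ only if each of its $r$ coordinates is drawn. This has probability at most $\binom jr r!D^{-r}$. Since $\binom jr2^r\le3^j$, we obtain $\Delta_j\le3^j\Phi(G)$. Finally, $\binom{t+j-1}j\le(e(1+t/j))^j$, so
$$4D_{\rm TV}^2\le\Phi(G)\sum_{j\ge2m+2}\lambda^j\le2\Phi(G)\lambda^{2m+2}.\qquad∎$$

### B.2 From indistinguishability to prediction error

**Lemma B.1.** *Suppose that $|G|\le k$, that $a^2\le\min\{1/4,D/(8\tau)\}$, and that $D_{\rm TV}(P_{z_0+G},P_{\mathbb F_2^D})\le\alpha/16$ for all $z_0$. Then $\mathcal R^*\ge a^2/4$.*

*Proof.* Draw $z_0$ uniformly and use the prior on $z_0+G$. The new task then has $\beta=w_z$ with $z$ uniform on $\mathbb F_2^D$. Projecting $\hat\beta$ onto the convex hull of the $w_z$ cannot increase the loss, so we may assume that the loss is at most $4a^2$.

First suppose that the past tasks are drawn from $P_{\mathbb F_2^D}$, independently of the new task. Flipping one bit of $z$ changes the law of the new task by a KL divergence of $2\tau a^2/(D(1-a^2))\le1/3$. By Pinsker's inequality, the total variation distance is less than $1/2$. Each coordinate therefore contributes at least $a^2/(2D)$ to the Bayes risk, which is at least $a^2/2$ in total.

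The adversary optimally couples each true task with a task from $P_{\mathbb F_2^D}$, and makes the replacements if its budget allows. By Markov's inequality, the budget is exceeded with probability at most $1/16$, for every $n$. The risk is thus at least $a^2/2-4a^2/16$. ∎

### B.3 Choosing the codes

**A random code.** Let $G$ be spanned by the all-ones vector and $\lfloor\log_2k\rfloor-1$ independent uniform vectors. Then $|G|\le k$, and $G^\perp$ has no words of odd weight. Each nonzero word of even weight lies in $G^\perp$ with probability at most $4/k$. Hence $\mathbb E\,\Phi(G)\le4/(3k)$, and $\Phi(G)\le4/k$ with probability at least $2/3$.

**Proof of (2).** For the term $\gamma/t$, take such a code with $D=d$. Apply Proposition 2.2 with $m=0$ and $a^2=c\gamma/t$, and then Lemma B.1.

For the last term, apply Lemma B.1 with $D=\lfloor\log_2k\rfloor$ and $G=\mathbb F_2^D$.

For the term $\alpha$, take $D=d$ and $a^2=1/8$. Put weight $\alpha/16$ on a uniformly chosen $w_z$ and the remaining weight on $(0,1)$. The task law is within $\alpha/16$ of $Q$. The proof of Lemma B.1 then gives risk at least $a^2/4$ conditionally on the new task coming from $w_z$, an event of probability $\alpha/16$.

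If $k^{1/m}<128$, then (3) and (4) follow from the last term of (2). So assume that $k^{1/m}\ge128$.

**Proof of (3).** Let $D$ be the largest power of two with $2D^m\le k$. Then $k^{1/m}/4\le D\le d$. Index the coordinates by the field $\mathbb F_D$. Let $G^\perp$ be the extended BCH code, whose words are the sets $S\subseteq\mathbb F_D$ of even size with
$$\sum_{x\in S}x^i=0\qquad\text{for }i=1,3,\dots,2m-1.$$
These are at most $1+m\log_2D$ binary constraints, so $|G|\le2D^m\le k$. Squaring shows that the power sums vanish for all $0\le i\le2m$. By the Vandermonde determinant, every nonzero word has weight at least $2m+2$.

It follows that a set of $r-m$ coordinates lies in at most one word of weight $r$. Thus $A_r\binom rm\le\binom D{r-m}$, which gives $A_r\,r!/D^r\le m!/D^m$. Since $2(2D)^m>k$,
$$\Phi(G)\le m!/D^m\le(2m)^{m+1}/k.$$
Take $a^2$ to be a small constant times the right side of (3). Then $\sqrt{2m}\,\lambda\le\gamma^{1/(m+1)}/16$. Proposition 2.2 bounds the distance by $\gamma/(16\sqrt k)\le\alpha/16$, and Lemma B.1 applies.

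**Proof of (4).** Take $D=\lfloor(2m/e)(k/16)^{1/(2m)}\rfloor$. Then $2m\le D\le k$ and $D\gtrsim mk^{1/(2m)}$. There are at most $(eD/2m)^{2m}\le k/16$ words of weight at most $2m$. So the dual of the random code contains a nonzero such word with probability at most $1/4$.

Some code therefore has both dual distance at least $2m+2$ and $\Phi(G)\le4/k$. Take $a^2$ to be a small constant times the right side of (4), and conclude as before. ∎

## C Proof of the upper bound in Theorem 2

The failure event of Lemma 3.1 contributes at most $4\alpha$ to the risk. Outside it, the new task is independent of $\hat\pi$, so Lemmas 3.2–3.4 bound the risk by
$$C\big(\kappa/\tau+\alpha+R^2(\alpha\sqrt k)^{1/m}\big).$$
This is the claimed bound. It remains to prove the four lemmas.

### C.1 Auxiliary lemmas

**Lemma C.1.** *Take $b$ examples with regression vector $w\in\mathbb B$ and $s^2\le2$. Let $v,v_0\in\mathbb B$ satisfy $\|v-v_0\|\ge4\|w-v_0\|$. Then the probability that $v$ has empirical squared loss no larger than that of $v_0$ is at most $e^{-cb\|v-v_0\|^2}$.*

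*Proof.* On one example, the loss difference is $\langle v-v_0,x\rangle(\langle v+v_0,x\rangle-2y)$. Its mean is
$$\|v-v_0\|^2+2\langle v-v_0,v_0-w\rangle\ge\|v-v_0\|^2/2,$$
and its sub-exponential norm is $O(\|v-v_0\|)$. Apply Bernstein's inequality, using $\|v-v_0\|\le2$. ∎

**Lemma C.2.** *Let $(X,y)\in\mathbb R^{b\times d}\times\mathbb R^b$ be $b\ge1$ examples with regression vector $u$, where $\|u\|\le2$ and $s^2\in[1,2]$. Define $U_0=1$ and*
$$U_r=\frac{\|y\|^r\,H_r(X^\top y/\|y\|)}{b(b+1)\cdots(b+r-1)}.$$
*Then $\mathbb EU_r=u^{\otimes r}$. For $r\le2m$, $\ell\ge2$ and every tensor $A$,*
$$\|\langle A,U_r\rangle\|_\ell\le e^m\|A\|\Big(2\|u\|+C\ell\sqrt{\tfrac m{b+m}}\Big)^r.$$

*Proof.* The numerators have the generating function
$$\exp\big(\langle\theta,X^\top y\rangle-\|\theta\|^2\|y\|^2/2\big)=\prod_{i=1}^b\sum_{j\ge0}y_i^j\langle H_j(x_i),\theta^{\otimes j}\rangle/j!.$$
Gaussian integration by parts gives $\mathbb E[y_i^jH_j(x_i)]=j!\,u^{\otimes j}$. Taking expectations coefficient by coefficient yields $(1-\langle\theta,u\rangle)^{-b}$, which proves the first claim.

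For the second claim, we may assume that $A$ is symmetric. Write $u=\|u\|v$ with $\|v\|=1$, and take an independent $g_0\sim N(0,1)$. Since $y$ is independent of $X(I-vv^\top)$, the vector
$$g=(I-vv^\top)X^\top y/\|y\|+g_0v$$
is standard Gaussian. With $\zeta=\langle y,Xv\rangle-g_0\|y\|$, we have $X^\top y=\|y\|g+\zeta v$. Hence the numerator of $\langle A,U_r\rangle$ equals
$$\sum_{i=0}^r\binom ri\zeta^i\,\|y\|^{r-i}\,\langle A,v^{\otimes i}\otimes H_{r-i}(g)\rangle.$$

Put $p=4\ell m\ge2\ell r$. By Hölder's inequality, and by (1) with exponent $2\ell$, the $L^\ell$ norm of this sum is at most
$$\|A\|\big(\|\zeta\|_p+\sqrt p\,\big\|\|y\|\big\|_p\big)^r.$$
Gaussian concentration gives $\big\|\|y\|\big\|_p\lesssim\sqrt{b+p}$. Bernstein's inequality then gives $\|\zeta\|_p\le b\|u\|+C\sqrt{p(b+p)}$. Moreover, $p(b+p)\le16\ell^2m(b+m)$.

The denominator of $U_r$ is at least $\max\{b^r,r!\}$. Since $r!\ge m^re^{-m}$, this is at least $e^{-m}((b+m)/2)^r$. Dividing proves the bound. ∎

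**Lemma C.3.** *There is an absolute constant $c_1>0$ with the following property. Let $u_1,\dots,u_N\in\mathbb B$ be $\frac14$-separated. If every $u_i^{\otimes m}$ is within $c_1^m$ of one subspace $V$ of dimension at most $k$, then $\log N\lesssim mk^{1/m}$.*

*Proof.* Put $L=\log N$ and let $g\sim N(0,I)$. Sudakov's inequality gives $\mathbb E\max_i\langle g,u_i\rangle\ge2c_0\sqrt L$ for an absolute $c_0\in(0,1)$. We may assume that $c_0^2L\ge16m$. By Gaussian concentration, with probability at least $1/2$ some $i$ has
$$\langle g,u_i\rangle\ge c_0\sqrt L\ge4\sqrt m.$$

The zeros $x_1,\dots,x_m$ of the $m$-th Hermite polynomial lie in $[-2\sqrt m,2\sqrt m]$, and $\langle H_m(g),u^{\otimes m}\rangle=\prod_j(\langle g,u\rangle-\|u\|x_j)$. Therefore
$$\mathbb E\max_i|\langle H_m(g),u_i^{\otimes m}\rangle|\ge\tfrac12\big(c_0\sqrt L/2\big)^m.$$

Now split each $u_i^{\otimes m}$ into its projection onto $V$ and a residual. The projections contribute at most $\mathbb E\|\mathrm{Proj}_VH_m(g)\|\le\sqrt{m!\,k}$ to the left side. By (1) with $p=L/m$, the residuals contribute at most
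$$N^{1/p}p^{m/2}\sqrt{m!}\,c_1^m\le(ec_1\sqrt L)^m.$$
With $c_1=c_0/(8e)$, we conclude that $\frac14(c_0\sqrt L/2)^m\le m^{m/2}\sqrt k$. ∎

### C.2 Proof of Lemma 3.1

After noise is added, the dataset still differs in at most $\alpha n$ tasks from an independent sample of $P_\pi$. The KL divergence between the task laws of two atoms is $O(t(\|w-w'\|^2+|s^2-s'^2|^2))$. Discretize atoms at scale $c\alpha/\sqrt t$ and weights at scale $c\alpha/k$. This gives an $\alpha$-net $\Theta$ in total variation, with $\log|\Theta|\lesssim dk\log(tk/\alpha)$.

For each pair of laws in $\Theta$, consider the set on which the first density exceeds the second. By Hoeffding's inequality, with probability at least $1-\alpha$, all these sets have corrupted empirical frequencies within $2\alpha$ of their $P_\pi$-probabilities.

Let $\hat\pi\in\Theta$ minimize the largest discrepancy from those frequencies. The net point nearest to $\pi$ has discrepancy at most $3\alpha$, so it is within $6\alpha$ of $\hat\pi$ in total variation. The triangle inequality gives $7\alpha$. ∎

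### C.3 Proof of Lemma 3.2

We build a statistic $T$ of one task that has mean zero under $P_{\hat\pi}$, and whose mean under $P_\pi$ controls $h$. It is used only in the analysis, so it may depend on both priors.

**Locating the task.** Let $\tilde w$ minimize the squared loss on the first $\lfloor t/2\rfloor$ examples, over the at most $2k$ regression vectors of $\pi$ and $\hat\pi$. Break ties by a fixed rule. For a task generated by any atom $(\beta,s)$ of either prior, we claim that
$$\mathbb P(\|\tilde w-\beta\|>R/2)\le\alpha,\qquad\big\|\|\tilde w-\beta\|\big\|_{2\ell m}\le R.\tag{5}$$
If $t\le m$, then $R\ge4$ and both statements are trivial. If $t>m$, then Lemma C.1 gives $\mathbb P(\|\tilde w-\beta\|\ge r)\le2ke^{-ctr^2}$. In this case $tR^2\ge C_0^2\ell m$ and $\ell m\ge\log(k/\alpha)$, so (5) holds for large $C_0$.

Let $\hat w_J$ be the vector of $\hat\pi$ nearest to $\tilde w$, and let $\mathcal E=\{\|\tilde w-\hat w_J\|\le R/2\}$. By (5), $P_{\hat\pi}(\mathcal E^c)\le\alpha$, and hence $P_\pi(\mathcal E^c)\le8\alpha$.

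So under $\pi$, with probability at least $1-9\alpha$, the event $\mathcal E$ holds and $\|\beta-\hat w_J\|\le R$. In that case $h(\beta)\le h_J(\beta)$. Since $h\le1$, Jensen's inequality gives
$$\mathbb E_\pi h(\beta)^2\le9\alpha+\big(\mathbb E_\pi[\mathbf 1_{\mathcal E}\,h_J(\beta)^{2m}]\big)^{1/m}.\tag{6}$$

**The statistic.** Let $\Pi_j$ be the orthogonal projector onto the span of the tensors $\mathrm{Proj}_{V_j^\perp}\phi_j(w)$, where $w$ ranges over the regression vectors of $\pi$. It has rank at most $k$, so $\|\Pi_j\|\le\sqrt k$.

The polynomial $\|\Pi_j\phi_j(w)\|^2$ vanishes on the atoms of $\hat\pi$ and equals $h_j(w)^{2m}$ on those of $\pi$. It expands as
$$\langle\Pi_j,(R,w-\hat w_j)^{\otimes2m}\rangle=\sum_{S\subseteq[2m]}R^{2m-|S|}\langle A_{j,S},(w-\hat w_j)^{\otimes|S|}\rangle.$$
Each $A_{j,S}$ is a subtensor of $\Pi_j$, so it has norm at most $\sqrt k$.

Compute the tensors $U_r$ of Lemma C.2 from the last $\lceil t/2\rceil$ examples, with labels $y-\langle\hat w_J,x\rangle$. Set
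$$T=\mathbf 1_{\mathcal E}\sum_{S\subseteq[2m]}R^{2m-|S|}\langle A_{J,S},U_{|S|}\rangle.$$
The two parts of the task are independent given its atom. Therefore
$$\mathbb E_{\hat\pi}T=0,\qquad\mathbb E_\pi T=\mathbb E_\pi[\mathbf 1_{\mathcal E}\,h_J(\beta)^{2m}].$$

**Comparing the means.** Condition on the atom and on the first part of the task. Lemma C.2 bounds the conditional $L^\ell$ norm of $T$ by
$$\mathbf 1_{\mathcal E}\,e^m\sqrt k\,(CR+2\|\beta-\hat w_J\|)^{2m}.$$
On $\mathcal E$ we have $\|\beta-\hat w_J\|\le\|\beta-\tilde w\|+R/2$. By (5), it follows that $\|T\|_\ell\le\sqrt k(CR)^{2m}$ under both priors.

Hölder's inequality, applied to the measure $|P_\pi-P_{\hat\pi}|$, now gives
$$\mathbb E_\pi T\le\int|T|\,d|P_\pi-P_{\hat\pi}|\le(14\alpha)^{1-1/\ell}\,2^{1/\ell}\sqrt k\,(CR)^{2m}.$$
Our choice of $\ell$ ensures that $\alpha^{-1/\ell}\le e^m$. Thus $\mathbb E_\pi T\le\alpha\sqrt k(CR)^{2m}$, and (6) finishes the proof. ∎

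### C.4 Proof of Lemma 3.3

Let $K=\max\{3,\sqrt2/c_1\}$. We choose points greedily, as in the Vitali covering lemma. Given $v_1,\dots,v_i$, let $v_{i+1}$ minimize $h$ on
$$\{w\in\mathbb B:\ \|w-v_j\|\ge\delta+Kh(w)\text{ for all }j\le i\}.$$
Since $h$ is lower semicontinuous, this set is compact and the minimum is attained. The points are $\delta$-separated, so the set eventually becomes empty. This proves part 1.

The values $h(v_i)$ are nondecreasing. Hence distinct $v,v'\in\mathcal N$ satisfy
$$\|v-v'\|\ge K\max\{h(v),h(v')\}.\tag{7}$$

Let $\mathcal P\subseteq\mathcal N$ be an $r/2$-separated set of at least two points inside a ball of radius $r$. By (7), each $v\in\mathcal P$ has $h(v)\le2r/K$ and $h(v)\le2/K<1$. So there is a $j$ with $\|v-\hat w_j\|\le R$ and $h_j(v)\le2r/K$. At least $|\mathcal P|/k$ of the points share the same $j$. Fix one of them, $v_0$.

Consider the linear map
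$$M(x_0,u)=\frac{u-x_0(v_0-\hat w_j)/R}{2r}.$$
Its operator norm is at most $\sqrt2/(2r)$, and it sends $(R,v-\hat w_j)$ to $(v-v_0)/(2r)$. These images lie in $\mathbb B$ and are $\frac14$-separated. Their $m$-th tensor powers are within $(\sqrt2/K)^m\le c_1^m$ of the subspace $M^{\otimes m}V_j$. Lemma C.3 gives
$$\log|\mathcal P|\le\log k+Cmk^{1/m}=:\kappa\lesssim mk^{1/m}.$$

Taking $\mathcal P$ maximal shows that the part of $\mathcal N$ in any ball is covered by $e^\kappa$ balls of half the radius. Repeat this $i+2$ times. A ball of radius $\delta/4$ contains at most one point of $\mathcal N$, which proves part 2. ∎

### C.5 Proof of Lemma 3.4

Let $v_0\in\mathcal N$ be nearest to $\beta$. Group the other points $v$ according to $2^i\delta\le\|v-v_0\|<2^{i+1}\delta$. Lemma C.1 and part 2 of Lemma 3.3 give
$$\mathbb E\|\hat\beta-v_0\|^2\le16\|\beta-v_0\|^2+\sum_{i\ge0}4^{i+1}\delta^2\,e^{\kappa(i+3)-c\tau4^i\delta^2}.$$
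The sum is at most $\delta^2$ when $\tau\delta^2=C\kappa$ with $C$ large. Now apply part 1 of Lemma 3.3 and the triangle inequality. ∎

## D Proof of the statistical query bound in Theorem 3

**The instance.** Let $k'=\lfloor k/2\rfloor$ and $a^2=\min\{1,\alpha k'\}/(8(t+1))$. Let $V=[v_1,\dots,v_{k'}]$ be a uniformly random orthonormal frame. The prior is uniform on the vectors $\pm av_i$, with $s^2=1-a^2$. A clean task $(X,y)$ has $y\sim N(0,I_t)$ and
$$\mathbb E\big[(Xv_i)(Xv_j)^\top\mid y\big]=\mathbf 1_{i=j}\Big(I+\frac{a^2}{k'}(yy^\top-I)\Big).$$

In an outlier task, let $y$ have density $\omega(y)=(1+\|y\|^2)/(t+1)$ relative to $N(0,I_t)$. Given $y$, let $X$ be standard Gaussian off the span of $V$, and let the $Xv_i$ be independent with law $N(0,I-\Gamma)$, where
$$\Gamma=\frac{(1-\alpha)a^2}{\alpha k'\,\omega(y)}(yy^\top-I),\qquad\|\Gamma\|_{\rm op}\le\frac18.$$
Call the contaminated law $P_V$. Let $P_0$ have the same law of $y$, with $X$ an independent standard Gaussian matrix.

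**Correlations.** Write $dP_V/dP_0=W(XV,y)$, and expand $W=\sum_jW_j$ by Hermite degree in its first argument. We have $W_0=1$. Also $W_1=W_3=0$ by symmetry, and $W_2=0$ by the choice of $\Gamma$.

With $\sigma=\|V^\top V'\|_{\rm op}$, the centered likelihood ratios of $P_V$ and $P_{V'}$ therefore have inner product in $L^2(P_0)$ at most
$$\Psi(\sigma):=\sum_{j\ge4}\sigma^j\|W_j\|_2^2 .$$
For each $y$, the form $\sum_j\sigma^j\|W_j\|_2^2$ is convex in $W$. Evaluating it on the Gaussian components by Mehler's formula gives
$$1+\Psi(\sigma)\le(1-\sigma a^2)^{-t}+\sup_y\det(I-\sigma^2\Gamma^2)^{-k'/2}\le3e^{kt\sigma^2}.$$
The ratio $\Psi(\sigma)/\sigma^4$ is nondecreasing. Comparing with $\sigma=(kt)^{-1/2}$ shows that $\Psi(\sigma)\le9(kt\sigma^2)^2e^{kt\sigma^2}$ on $[0,1]$.

**Queries.** Put $\eta=kt(k+\log q)/d$. We may assume that $\eta$ is below a small constant, since otherwise $\xi\ge2$ and the answers under $P_0$ are always valid.

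For fixed $V'$, a net argument on two unit spheres in $\mathbb R^{k'}$ gives $\mathbb P(d\sigma^2\ge C(k+u))\le e^{-u}$. Let $\mathcal S$ be any set of frames of measure at least $1/(32q)$. Conditionally on $V,V'\in\mathcal S$, the variable $kt\sigma^2$ is stochastically dominated by $C\eta(1+Z)$, where $Z$ is a standard exponential. Hence $\mathbb E[\Psi(\sigma)\mid V,V'\in\mathcal S]\lesssim\eta^2$. By Cauchy–Schwarz, every query $f$ satisfies
$$\big|\mathbb E_{V\in\mathcal S}[\mathbb E_{P_V}f-\mathbb E_{P_0}f]\big|\le C'\eta<\xi.$$
So the frames with $\mathbb E_{P_V}f-\mathbb E_{P_0}f>\xi$ have measure less than $1/(32q)$, and the same holds for the opposite sign.

Run the learner against the answers under $P_0$. These do not depend on $V$, and they are all valid for $P_V$ with probability at least $15/16$. The new $\beta$ is uniform on the sphere of radius $a$, so it is a uniform vertex of a randomly rotated $d$-dimensional cube. Even if the rotation is revealed, the Bayes risk computed in Lemma B.1 is at least $a^2/2$. Projecting $\hat\beta$ onto the ball of radius $a$ bounds the loss by $4a^2$. The risk against a valid oracle is therefore at least $a^2/2-4a^2/16=a^2/4$. ∎
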